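# How far can one depart from probability matching? Sharp regret bounds for tempered Thompson sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling plays each arm with its posterior probability of being optimal. In practice these probabilities are often raised to a power $\gamma$ and renormalized, which breaks the identity behind the standard Bayesian regret analyses. We determine the worst-case Bayesian regret of this rule, up to universal constants, for every $\gamma>0$, every number of arms $K$ and every horizon $T$. Capped at $T$, it is $\sqrt{KT(1+\frac{1-\gamma}{\gamma}\log K)}$ for $\gamma\le 1$, $\sqrt{K^\gamma T}$ for $1\le\gamma\le2$, and $KT^{1-1/\gamma}$ for $\gamma\ge2$. More generally, a monotone transformation $\phi$ of the probabilities preserves $O(\sqrt T)$ regret over all priors if and only if $x^2\lesssim\phi(x)\lesssim1/\log(e/x)$. Contextual bandits are less forgiving: there, every $\gamma\ne1$ is polynomially worse than Thompson sampling, and we identify the exponent.

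## 1 Introduction

Thompson sampling (Thompson, 1933) is a standard method for sequential experiments, from clinical trials to online services. Given a prior over the rewards of $K$ arms, it computes in each round $t$ the probabilities

$$\alpha_{t,a}=\mathbb P(\text{arm }a\text{ is optimal}\mid\text{history}),$$

and plays arm $a$ with probability $\alpha_{t,a}$. Its Bayesian regret over $T$ rounds is $O(\sqrt{KT})$ for every prior, which no algorithm can improve in general (Bubeck and Liu, 2013). The proof rests on *probability matching*: given the history, the played arm and the optimal arm have the same distribution. So do the analyses of Russo and Van Roy (2014, 2016).

### 1.1 Flattening and sharpening the allocation

Many implementations give up probability matching and use

$$\mathbb P(\text{play }a\mid\text{history})\ \propto\ \alpha_{t,a}^{\gamma}.\tag{1}$$

**Flattening ($\gamma<1$).** Thall and Wathen (2007) recommended exponents such as $\gamma=1/2$ to stabilize adaptive randomization in clinical trials.

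**Sharpening ($\gamma>1$).** Larger exponents make an experiment more aggressive (Scott, 2015). They also arise in in-context reinforcement learning. A network trained to predict the optimal action from the history estimates $\alpha_t$ (Lee et al., 2023), so decoding it at temperature $1/\gamma$ implements (1).

Little is known about the cost of this modification. The closest work, by Ha (2017), shows for two arms that the instance-wise guarantee of Thompson sampling persists over a range of exponents. We know of no sublinear bound for any $\gamma\neq1$ that holds uniformly over priors. Nor is (1) a small perturbation, since the ratio between the probability of playing an arm and $\alpha_{t,a}$ tends to zero or infinity as $\alpha_{t,a}\to0$. This leaves open which departures from probability matching retain a prior-free guarantee, and at what price.

### 1.2 Main contributions: a sharp characterization

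- *Powers.* We find the worst-case Bayesian regret of (1) for all $(\gamma,K,T)$, with constants that depend on none of them. It grows as $\sqrt T$ exactly when $\gamma\le2$. The only fixed exponent that attains $\sqrt{KT}$ is $\gamma=1$.

- *General transformations.* We give a necessary and sufficient condition for a monotone transformation of $\alpha_t$ to have $O(\sqrt T)$ regret. The sufficiency holds for any policy whose action probabilities lie between constant multiples of $\alpha_{t,a}^2$ and $1/\log(e/\alpha_{t,a})$.

- *Contextual bandits.* With a finite model class, the worst-case regret grows as $T^{\max\{1,\gamma\}/(1+\gamma)}$, up to logarithmic factors.

### 1.3 Organization

Section 2 introduces the setting, and Section 3 states the results. Section 4 covers further related work. The upper bounds are proved in Section 5, and Section 6 concludes. The appendices contain two auxiliary proofs and the lower bounds.

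## 2 Background

Logarithms are natural. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

### 2.1 Bayesian bandits

A parameter $\theta$ is drawn from a known prior. It assigns to each of $K\ge2$ arms a reward distribution on $[0,1]$ with mean $\mu_a=\mu_a(\theta)$. The prior is arbitrary, so the arms may be dependent. Let $A^\star$ be an arm of largest mean, with ties broken by a fixed rule.

Let $\mathcal F_t$ be the history before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A policy chooses an $\mathcal F_t$-measurable distribution $\pi_t$ and draws $A_t\sim\pi_t$ using fresh randomness. It then observes a fresh reward $Y_t$ from arm $A_t$. Its Bayesian regret is

$$\mathsf{BR}_T=\mathbb E\sum_{t=1}^T(\mu_{A^\star}-\mu_{A_t}).$$

Define

$$e_a=\mathbf 1\{A^\star=a\},\qquad\alpha_{t,a}=\mathbb E_t[e_a],\qquad m_t^{ab}=\mathbb E_t[e_a(\mu_a-\mu_b)].$$

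Both $\alpha_{t,a}$ and $m^{ab}_t$ are martingales, and $0\le m_t^{ab}\le\alpha_{t,a}$. Since $A_t$ and $\theta$ are independent given $\mathcal F_t$,

$$\mathsf{BR}_T=\mathbb E\sum_{t=1}^T\sum_{a\ne b}\pi_{t,b}\,m_t^{ab}.\tag{2}$$

### 2.2 Transformed probability matching

A *link* is a nondecreasing function $\phi:[0,1]\to[0,1]$ that is positive on $(0,1]$. It defines the policy

$$\pi_{t,a}=\frac{\phi(\alpha_{t,a})}{\sum_b\phi(\alpha_{t,b})}.\tag{3}$$

Let $\mathcal R_\phi(K,T)$ be the supremum of its Bayesian regret over all priors. For the *power rule* $\phi(x)=x^\gamma$, we write $\mathcal R_\gamma(K,T)$.

### 2.3 Contextual bandits

In the contextual problem, each round begins with a context $X_t$, drawn i.i.d. and independently of $\theta$. The reward distributions depend on both $\theta$ and $X_t$. We include $X_t$ in $\mathcal F_t$, and in round $t$ the symbols $\mu_a$, $A^\star$ and $\alpha_{t,a}$ refer to the current context. Formulas (2) and (3) are unchanged. If $\theta$ takes $N$ values, Thompson sampling has regret $O(\sqrt{KT\log N})$; see Neu et al. (2022).

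## 3 Main results

### 3.1 Intuition: the cost of a neglected arm

The following heuristic locates the threshold $\gamma=2$. Suppose that an arm beats the current favorite by $\Delta$ with small probability $x$, and trails it by $\Delta$ otherwise. Neglecting it costs about $x\Delta$ per round. It is played with probability about $\phi(x)$, so its odds change appreciably only after $1/(\phi(x)\Delta^2)$ rounds. Setting this time equal to $T$ gives regret $x\sqrt{T/\phi(x)}$, which suggests the requirement $\phi(x)\gtrsim x^2$.

At the boundary $\phi(x)=x^2$, each dyadic level of $x$ could by itself cost $\sqrt T$. An argument that adds up the levels therefore loses a logarithmic factor. To avoid this loss, we track the product $m=x\Delta$. The regret per round is $m$ and the learning rate is $x^2\Delta^2=m^2$, so only the level $m\approx T^{-1/2}$ matters. The next lemma makes this precise for every prior.

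**Lemma 1.** *In the setting of Section 2.1, fix a policy, arms $a\ne b$, and numbers $h\ge2$ and $B>0$. Let $w_t\in[0,1]$ be $\mathcal F_t$-measurable and satisfy*

$$\min\{\pi_{t,a},\pi_{t,b}\}\,\alpha_{t,b}^h\ \ge\ B\,w_t\,\alpha_{t,a}^h\qquad\text{for all }t.\tag{4}$$

*Then*

$$\mathbb E\sum_{t=1}^Tw_t\,m_t^{ab}\le5\,\alpha_{1,b}\,T\,(BT)^{-1/h}.$$

The proof appears in Section 5.2.

### 3.2 The regret of the power rule

**Theorem 1.** *For all $\gamma>0$, $K\ge2$ and $T\ge1$,*

$$\mathcal R_\gamma(K,T)\asymp\min\{T,F_\gamma\},\qquad
F_\gamma=\begin{cases}\sqrt{KT\left(1+\frac{1-\gamma}{\gamma}\log K\right)},&0<\gamma\le1,\\[4pt]
\sqrt{K^\gamma T},&1\le\gamma\le2,\\[4pt]
K\,T^{1-1/\gamma},&\gamma\ge2.\end{cases}$$

*The upper bound holds with constant $11$. The lower bound is attained by priors supported on $K$ Bernoulli instances.*

The upper bound is proved in Section 5.3 and the lower bound in Appendix B.1. The theorem has three notable consequences.

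- *Flattening is cheaper than sharpening.* Relative to Thompson sampling, $\gamma=1/2$ loses a factor of order $\sqrt{\log K}$ at long horizons, whereas $\gamma=2$ loses a factor of order $\sqrt K$.

- *The critical temperature is $1/2$.* The rate $\sqrt T$ holds at $\gamma=2$ with no logarithmic correction, and it fails for every larger exponent.

- *Optimality requires near-exact matching.* For $\gamma\in[1/2,2]$, the regret is $O(\sqrt{KT})$ at all horizons if and only if $|\gamma-1|=O(1/\log K)$.

### 3.3 General links

**Theorem 2.** *(a) Let $0<c\le1\le C$. Suppose that a policy satisfies*

$$c\,\alpha_{t,a}^2\le\pi_{t,a}\le\frac{C}{\log(e/\alpha_{t,a})}\qquad\text{for all }t\text{ and }a,\tag{5}$$

*where the right-hand side is $0$ when $\alpha_{t,a}=0$. Then $\mathsf{BR}_T\le43K^4c^{-1}\sqrt{CT}$.*

*(b) Fix $K\ge2$ and a link $\phi$. Then $\sup_T\mathcal R_\phi(K,T)/\sqrt T<\infty$ if and only if*

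$$\inf_{0<x\le1}\frac{\phi(x)}{x^2}>0\qquad\text{and}\qquad\sup_{0<x\le1}\phi(x)\log\frac ex<\infty.\tag{6}$$

The proof is given in Section 5.4 and Appendix B.2. Part (a) does not require the form (3). It covers any approximate implementation of Thompson sampling that stays within (5), even if its errors depend adversarially on the history.

### 3.4 Contextual bandits

**Theorem 3.** *Consider the power rule in the setting of Section 2.3, and let $\kappa=\max\{\gamma,1/\gamma\}$.*

*(a) If $\theta$ takes $N\ge2$ values, then*

$$\mathsf{BR}_T\le4\,(KT)^{\frac{\kappa}{1+\kappa}}(\log N)^{\frac1{1+\kappa}}.$$

*(b) For every integer $1\le d\le T$, there is a problem with $\log N\le d\log(2KT)$ on which*

$$\mathsf{BR}_T\gtrsim\min\Big\{T,\ (KT)^{\frac{\kappa}{1+\kappa}}\,d^{\frac1{1+\kappa}}\Big\}.$$

See Section 5.5 and Appendix B.3 for the proof. On the problems in (b), the two bounds, capped at $T$, agree up to a factor of order $\sqrt{\log(2KT)}$. In particular, $\gamma=1/2$ and $\gamma=2$ both have worst-case regret of order $T^{2/3}$ up to logarithms, even with two arms.

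## 4 Other related work

Our upper bounds use the information-theoretic method of Russo and Van Roy (2016), which charges regret to the decrease of a concave function of the posterior. Lattimore and Szepesvári (2019) extended the method to other potentials, including $\sum_a\sqrt{\alpha_{t,a}}$. Bubeck and Sellke (2020) applied it to a variant of Thompson sampling that discards arms of very low probability. To reach the two endpoints in (6), we use potentials that also depend on the sizes of the gaps.

These potentials are built from reweighted posteriors. For guided diffusion models, Jiao, Chen and Li (2025) express the sensitivity of a posterior expected reward through the difference between the reward-reweighted and original scores. Identity (7) below is a discrete counterpart of their formula. Liu and Li (2016) used the martingale property of the reciprocal posterior to study the prior sensitivity of Thompson sampling. Our non-contextual lower bounds use a $K$-armed version of their instances.

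A different form of tempering reshapes the posterior over parameters before sampling (Chapelle and Li, 2011; Jaiswal et al., 2023). This generally gives a different policy from (1). Regarding approximate inference, Phan et al. (2019) showed that a small constant divergence from the posterior can cause linear regret. Qin et al. (2022) bounded the extra regret through the cumulative Hellinger distance between $\pi_t$ and $\alpha_t$, a quantity that can grow linearly under (1).

## 5 Analysis

We omit the index $t$ when a computation concerns a single round.

### 5.1 Preliminaries

A *weight* is a bounded nonnegative function $r$ of $\theta$. Put $r_t=\mathbb E_t[r]$, and when $r_t>0$ define the reweighted posterior by $\mathbb E^r_t[\,\cdot\,]=\mathbb E_t[r\,\cdot\,]/r_t$. By the tower property and the conditional independence of $A_t$ and $\theta$, every arm $i$ with $\pi_{t,i}>0$ satisfies

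$$\mathbb E_t\Big[\frac{r_{t+1}}{r_t}\,\Big|\,A_t=i\Big]=1,\qquad\mathbb E_t\Big[\frac{r_{t+1}}{r_t}\,Y_t\,\Big|\,A_t=i\Big]=\mathbb E_t^r[\mu_i].\tag{7}$$

For two weights $r$ and $s$, let

$$D_t(r,s)^2=\sum_i\pi_{t,i}\big(\mathbb E_t^r[\mu_i]-\mathbb E_t^s[\mu_i]\big)^2,$$

with $D_t(r,s)=0$ if $r_ts_t=0$. We use the convention $0/0=0$. The following lemma, proved in Appendix A.1, shows that $D_t$ forces two potentials to decrease.

**Lemma 2.** *Fix any policy and weights $r,s$.*

*(a) For $0<\sigma<1$, the process $\Phi_t=r_t^\sigma s_t^{1-\sigma}$ satisfies*

$$\Phi_t-\mathbb E_t\Phi_{t+1}\ge\min\{\sigma,1-\sigma\}\,\Phi_t\,D_t(r,s)^2.$$

*(b) The process $\Psi_t=r_ts_t/(r_t+s_t)$ satisfies*

$$\Psi_t-\mathbb E_t\Psi_{t+1}\ge\frac{4r_t^2s_t^2}{(r_t+s_t)^3}\,D_t(r,s)^2.$$

A gap between two arms yields a lower bound on $D_t$.

**Lemma 3.** *Suppose that $a\neq b$, $r_t\alpha_{t,b}>0$ and $\mathbb E_t^r[\mu_a-\mu_b]\ge\Delta\ge0$. Then*

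$$D_t(r,e_b)^2\ge\tfrac12\min\{\pi_{t,a},\pi_{t,b}\}\Delta^2.$$

*Proof.* Let $u_i=\mathbb E^r_t[\mu_i]-\mathbb E_t^{e_b}[\mu_i]$. Since $\mu_a\le\mu_b$ whenever $e_b=1$, we have $u_a-u_b\ge\Delta$. Hence $u_a^2+u_b^2\ge\Delta^2/2$. ∎

The last preliminary is a one-round bound for the power rule, proved in Appendix A.2. Write $D_{t,a}=D_t(e_a,1)$. Under the power rule, pairs with $\alpha_a=0$ or $\alpha_b=0$ contribute nothing to (2). We therefore restrict all sums concerning this rule to arms with positive $\alpha$.

**Lemma 4.** *(a) If $\gamma\ge1$ and $L\ge1$, then*

$$\sum_{(a,b):\ \alpha_b\le L\alpha_a}\pi_b\,m^{ab}\le2L^{(\gamma-1)/2}\sum_a\big(\sqrt{\alpha_a}+\sqrt{\pi_a}\big)D_a.$$

*(b) If $\gamma\le1$ and $\mathcal B$ is any set of arms, then*

$$\sum_a\sum_{b\in\mathcal B}\pi_b\,m^{ab}\le2\sum_a\frac{\alpha_a}{\sqrt{\pi_a}}D_a+2\sum_{b\in\mathcal B}\sqrt{\pi_b}\,D_b.$$

We repeatedly use $\sum_ax_a^p\le K^{1-p}$, valid for probability vectors $x$ and $0\le p\le1$. With $Z=\sum_a\alpha_a^\gamma$, we also have

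$$1\le Z\le K^{1-\gamma}\quad\text{if }\gamma\le1,\qquad\qquad\sum_a\frac{\pi_a}{\alpha_a}\le K\quad\text{if }\gamma\ge1.\tag{8}$$

The second bound is Chebyshev's sum inequality, $(\sum_a\alpha_a^{\gamma-1})(\sum_a\alpha_a)\le KZ$.

### 5.2 Proof of Lemma 1

Set $\varepsilon=(BT)^{-1/h}$, and take the weights

$$r=e_a(\mu_a-\mu_b),\qquad s=\varepsilon e_b.$$

Thus $r_t=m_t^{ab}$ and $s_t=\varepsilon\alpha_{t,b}$.

**Step 1: rounds with small regret.** The rounds with $r_t<s_t$ contribute at most $\sum_t\mathbb E[s_t]=\varepsilon T\alpha_{1,b}$.

**Step 2: rounds with large regret.** Consider a round with $r_t\ge s_t$ and $w_tr_t>0$. Then $\alpha_a>0$, and (4) forces $\alpha_b>0$. By Cauchy–Schwarz, $r_t^2\le\alpha_a\mathbb E_t[r^2]$. Consequently,

$$\mathbb E_t^r[\mu_a-\mu_b]=\frac{\mathbb E_t[r^2]}{r_t}\ge\frac{r_t}{\alpha_a}.$$

Note that $D_t(r,s)=D_t(r,e_b)$ and $r_t/\alpha_a\le1$. Lemma 3, condition (4) and $h\ge2$ give

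$$D_t(r,s)^2\ge\frac{Bw_t}{2}\Big(\frac{\alpha_a}{\alpha_b}\Big)^h\Big(\frac{r_t}{\alpha_a}\Big)^2\ge\frac{Bw_t}{2}\Big(\frac{r_t}{\alpha_b}\Big)^h=\frac{w_t}{2T}\Big(\frac{r_t}{s_t}\Big)^h\ge\frac{w_t}{2T}\Big(\frac{r_t}{s_t}\Big)^2.$$

Since $r_t\ge s_t$, the coefficient in Lemma 2(b) is at least $s_t^2/(2r_t)$. Therefore

$$\Psi_t-\mathbb E_t\Psi_{t+1}\ge\frac{w_tr_t}{4T}.$$

**Step 3: summing over time.** The expected decrements of $\Psi_t$ are nonnegative in every round, and their total is at most $\Psi_1\le\varepsilon\alpha_{1,b}$. The rounds of Step 2 thus contribute at most $4\varepsilon T\alpha_{1,b}$. Adding Step 1 proves the lemma. ∎

### 5.3 Proof of the upper bound in Theorem 1

The bound $\mathsf{BR}_T\le T$ is trivial, so it suffices to prove $\mathsf{BR}_T\le11F_\gamma$.

**Step 1: a summation inequality.** Apply Lemma 2(a) with $r=e_a$ and $s=1$, and sum over $a$ and $t$. This gives

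$$\mathbb E\sum_{t,a}\alpha_{t,a}^\sigma D_{t,a}^2\le\frac{K^{1-\sigma}}{\min\{\sigma,1-\sigma\}}.$$

Suppose that coefficients $z_{t,a}\ge0$ satisfy $\sum_az_{t,a}^2\alpha_{t,a}^{-\sigma}\le Q$ in every round. Cauchy–Schwarz then yields

$$\mathbb E\sum_{t,a}z_{t,a}D_{t,a}\le\sqrt{\frac{QTK^{1-\sigma}}{\min\{\sigma,1-\sigma\}}}.\tag{9}$$

**Step 2: comparable pairs for $\gamma\ge1$.** We split (2) according to whether $\alpha_b\le K\alpha_a$. Take $\sigma=1/2$ in (9). Both $z_a=\sqrt{\alpha_a}$ and $z_a=\sqrt{\pi_a}$ allow $Q=\sqrt K$. For the latter, Jensen's inequality and (8) give

$$\sum_a\frac{\pi_a}{\sqrt{\alpha_a}}\le\Big(\sum_a\frac{\pi_a}{\alpha_a}\Big)^{1/2}\le\sqrt K.$$

By Lemma 4(a) with $L=K$, the pairs with $\alpha_b\le K\alpha_a$ contribute at most

$$2K^{(\gamma-1)/2}\cdot2\sqrt{2KT}\le6\sqrt{K^\gamma T}.$$

**Step 3: the remaining pairs for $\gamma\ge1$.** Apply Lemma 1 with $w_t=\pi_{t,b}\mathbf 1\{\alpha_{t,b}>K\alpha_{t,a}\}$. When $w_t>0$, we have $\min\{\pi_a,\pi_b\}=w_t(\alpha_a/\alpha_b)^\gamma$ and $\alpha_a/\alpha_b<1/K$. Also, $\sum_{a\neq b}\alpha_{1,b}\le K$, where the sum is over ordered pairs.

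- If $\gamma\le2$, then (4) holds with $h=2$ and $B=K^{2-\gamma}$. These pairs contribute at most $5\sqrt{K^\gamma T}$.

- If $\gamma\ge2$, then (4) holds with $h=\gamma$ and $B=1$. These pairs contribute at most $5KT^{1-1/\gamma}$.

In the second case we may assume $K^\gamma\le T$, since otherwise $F_\gamma\ge T$. Then

$$\sqrt{K^\gamma T}=T(K^\gamma/T)^{1/2}\le T(K^\gamma/T)^{1/\gamma}=F_\gamma.$$

In both cases, Steps 2 and 3 give $\mathsf{BR}_T\le11F_\gamma$.

**Step 4: the case $\gamma\le1$.** Let $\Lambda=1+\frac{1-\gamma}\gamma\log K$. Since $K\ge2$, we have $1/\gamma\le2\Lambda$. We apply Lemma 4(b) with $\mathcal B$ containing all arms, and bound its two sums by (9).

For $z_a=\alpha_a/\sqrt{\pi_a}$, take $\sigma=1-\gamma/2$. Then

$$\sum_az_a^2\alpha_a^{-\sigma}=Z\sum_a\alpha_a^{1-\gamma/2}\le K^{1-\gamma}K^{\gamma/2}=K^\sigma.$$

The resulting bound is $\sqrt{2KT/\gamma}\le2\sqrt{KT\Lambda}$.

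For $z_a=\sqrt{\pi_a}$, take $\sigma=1/(2\Lambda)\le\min\{\gamma,1/2\}$. Since $\pi_a\le\alpha_a^\gamma$ by (8),

$$\sum_a\pi_a\alpha_a^{-\sigma}\le\sum_a\pi_a^{1-\sigma/\gamma}\le K^{\sigma/\gamma}=K^\sigma e^{\sigma(\Lambda-1)}\le\sqrt e\,K^\sigma.$$

The resulting bound is $\sqrt{2\sqrt e\,KT\Lambda}\le2\sqrt{KT\Lambda}$. Altogether, $\mathsf{BR}_T\le8\sqrt{KT\Lambda}=8F_\gamma$. ∎

### 5.4 Proof of Theorem 2(a) and of sufficiency in Theorem 2(b)

Let $o_t$ be an arm maximizing $\alpha_{t,a}$. Then $\alpha_{t,o_t}\ge1/K$ and $\pi_{t,o_t}\ge c/K^2$. The conditional regret in round $t$ equals

$$\mathbb E_t[\mu_{A^\star}-\mu_{o_t}]+\sum_b\pi_{t,b}\,\mathbb E_t[\mu_{o_t}-\mu_b].\tag{10}$$

**Step 1: the regret of the leading arm.** The first term of (10) is $\sum_{a\ne b}\mathbf 1\{o_t=b\}\,m_t^{ab}$. If $o_t=b$, then $\min\{\pi_a,\pi_b\}\ge c\alpha_a^2$ and $\alpha_b\ge1/K$. Hence (4) holds with $w_t=\mathbf 1\{o_t=b\}$, $h=2$ and $B=c/K^2$. By Lemma 1, this term contributes at most $5K^2\sqrt{T/c}$ in total.

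**Step 2: reducing the second term to one pair.** For a pair $a\ne b$, define

$$G=(\mu_a-\mu_b)_+,\qquad v_t=\min\{\pi_{t,a},\pi_{t,b}\},\qquad V_t=\sum_{\tau<t}v_\tau.$$

We will prove that

$$\mathbb E[G\,V_{T+1}]\le38\sqrt{CT}.\tag{11}$$

When $a=o_t$, we have $v_t\ge\pi_{t,a}\pi_{t,b}\ge c\,\pi_{t,b}/K^2$. Given (11), the second term of (10) therefore contributes at most $(K^2/c)\cdot K^2\cdot38\sqrt{CT}$. Together with Step 1, this proves part (a).

**Step 3: rounds in which arm $b$ remains plausible.** Fix $\Delta\in\{2^{-1},2^{-2},\dots\}$, and put

$$r=\mathbf 1\{\Delta<G\le2\Delta\},\qquad\eta=\Delta^2/8,\qquad U_t=\sqrt{r_t\,\alpha_{t,b}}\;e^{\eta V_t}.$$

Lemma 2(a) with $\sigma=1/2$ and Lemma 3 imply

$$\mathbb E_tU_{t+1}\le U_t\,e^{\eta v_t}(1-2\eta v_t)\le U_t\,e^{-\eta v_t}\le U_t(1-\eta v_t/2).$$

Since $U_1\le1$, it follows that $\mathbb E\sum_tv_tU_t\le2/\eta$.

Call round $t$ *slow* if $\alpha_{t,b}>e^{-2\eta V_t}$. This event is $\mathcal F_t$-measurable, and on it $r_t\le\sqrt{r_t}\le U_t$. Thus

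$$\mathbb E\Big[r\sum_{t\text{ slow}}v_t\Big]=\mathbb E\sum_{t\text{ slow}}r_tv_t\le\min\{T,\,16/\Delta^2\}.$$

**Step 4: the other rounds.** In a round that is not slow, (5) gives $v_t\le C/(1+2\eta V_t)$. Let $V'_t\le V_t$ be the sum of $v_\tau$ over such rounds $\tau<t$. Each of these rounds increases $(V_t')^2$ by at most

$$2v_tV_t+v_t^2\le C/\eta+1\le9C/\Delta^2.$$

Hence $V'_{T+1}\le3\sqrt{CT}/\Delta$ on every sample path.

**Step 5: combining the scales.** The events $\{\Delta<G\le2\Delta\}$ partition $\{G>0\}$. Steps 3 and 4 therefore give

$$\mathbb E[G\,V_{T+1}]\le6\sqrt{CT}+2\sum_\Delta\min\{\Delta T,\,16/\Delta\}\le6\sqrt{CT}+32\sqrt T.$$

The last inequality sums two geometric series, split at $\Delta=4/\sqrt T$. This proves (11).

Finally, the denominator in (3) lies in $[\phi(1/K),K]$. So (6) implies (5) for suitable $c$ and $C$, which gives the sufficiency in part (b). ∎

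### 5.5 Proof of Theorem 3(a)

Lemma 4 and (8) concern a single round, so they also hold at the current context. Let $H=\log N$, and let $I_t$ denote mutual information under the conditional law given $\mathcal F_t$. Pinsker's inequality and data processing give

$$\sum_a\alpha_aD_a^2\le\tfrac12I_t\big(A^\star;(A_t,Y_t)\big)\le\tfrac12I_t\big(\theta;(A_t,Y_t)\big).$$

By the chain rule, the expected sum of these quantities over $t$ is at most $H/2$. Consequently, if $\sum_az_{t,a}^2/\alpha_{t,a}\le Q$ in every round, then

$$\mathbb E\sum_{t,a}z_{t,a}D_{t,a}\le\sqrt{QTH/2}.\tag{12}$$

We may assume $H\le KT$, as the claim is otherwise trivial. Set $\varepsilon=(H/(KT))^{1/(1+\gamma)}\le1$.

If $\gamma\ge1$, the pairs with $\alpha_a<\varepsilon\alpha_b$ cost at most $K\varepsilon$ per round. For the other pairs, use Lemma 4(a) with $L=1/\varepsilon$, followed by (12) with $Q=K$, which (8) justifies. This yields

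$$\mathsf{BR}_T\le KT\varepsilon+4\sqrt{KTH\varepsilon^{1-\gamma}/2}\le4KT\varepsilon.$$

If $\gamma\le1$, the arms with $\alpha_b<\varepsilon$ are played with total probability at most $K\varepsilon^\gamma$. Apply Lemma 4(b) to $\mathcal B=\{b:\alpha_b\ge\varepsilon\}$. We have

$$\sum_a\frac{\alpha_a}{\pi_a}=Z\sum_a\alpha_a^{1-\gamma}\le K,\qquad\sum_{b\in\mathcal B}\frac{\pi_b}{\alpha_b}\le K\varepsilon^{\gamma-1}.$$

Hence (12) yields

$$\mathsf{BR}_T\le KT\varepsilon^\gamma+4\sqrt{KTH\varepsilon^{\gamma-1}/2}\le4KT\varepsilon^\gamma.$$

Substituting the value of $\varepsilon$ gives the claim in both cases. ∎

## 6 Conclusion

With finitely many arms, $\sqrt T$ Bayesian regret survives large departures from probability matching, and condition (6) describes exactly which links are allowed. Among fixed exponents, however, only $\gamma=1$ has the optimal dependence on the number of arms, and only $\gamma=1$ retains the $\sqrt T$ rate with contexts. These are worst-case statements, so another exponent may do better for a particular prior. We have not optimized the dependence on $K$ in Theorem 2(a), and a logarithmic gap remains in Theorem 3.

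## Appendix A: Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 2

If $r_ts_t=0$, then $r_{t+1}s_{t+1}=0$ almost surely, and both claims are trivial. Otherwise, let $p=r_{t+1}/r_t$ and $q=s_{t+1}/s_t$. By (7),

$$\big|\mathbb E^r_t[\mu_i]-\mathbb E^s_t[\mu_i]\big|=\big|\mathbb E_t[(p-q)(Y_t-\tfrac12)\mid A_t=i]\big|\le\tfrac12\mathbb E_t\big[|p-q|\mid A_t=i\big].$$

For $0<\lambda<1$, the variable $\lambda p+(1-\lambda)q$ has mean one given $\mathcal F_t$ and $A_t=i$. Applying Cauchy–Schwarz and averaging over $i$ gives

$$\mathbb E_t\frac{(p-q)^2}{\lambda p+(1-\lambda)q}\ge4D_t(r,s)^2.\tag{13}$$

For (a), we may assume $\sigma\le1/2$ by symmetry. The weighted AM–GM inequality gives

$$p^\sigma q^{1-\sigma}\le2\sigma\sqrt{pq}+(1-2\sigma)q=\sigma p+(1-\sigma)q-\sigma(\sqrt p-\sqrt q)^2.$$

Moreover, $(\sqrt p-\sqrt q)^2\ge(p-q)^2/(2p+2q)$. By (13) with $\lambda=1/2$, we obtain $\mathbb E_t[p^\sigma q^{1-\sigma}]\le1-\sigma D_t(r,s)^2$. Multiplying by $\Phi_t$ proves (a).

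For (b), take $\lambda=r_t/(r_t+s_t)$. Then

$$\frac{\Psi_{t+1}}{\Psi_t}=\frac{pq}{\lambda p+(1-\lambda)q}=(1-\lambda)p+\lambda q-\lambda(1-\lambda)\frac{(p-q)^2}{\lambda p+(1-\lambda)q}.$$

Take expectations and apply (13), noting that $\Psi_t\lambda(1-\lambda)=r_t^2s_t^2/(r_t+s_t)^3$. ∎

### A.2 Proof of Lemma 4

Let $\delta_{ai}=\mathbb E_t^{e_a}[\mu_i]-\mathbb E_t[\mu_i]$, so that $D_a^2=\sum_i\pi_i\delta_{ai}^2$. Since $\mathbb E_t^{e_b}[\mu_a-\mu_b]\le0$,

$$m^{ab}\le\alpha_a\big(\mathbb E^{e_a}_t-\mathbb E_t^{e_b}\big)[\mu_a-\mu_b]\le\alpha_a\big(|\delta_{aa}|+|\delta_{ab}|+|\delta_{bb}|+|\delta_{ba}|\big).$$

Let $\mathcal P$ be a set of pairs whose second coordinates lie in $\mathcal B$, and define

$$u_a=\sum_{b:(a,b)\in\mathcal P}\pi_b\le1,\qquad\chi_b=\sum_{a:(a,b)\in\mathcal P}\alpha_a^2\frac{\pi_b}{\pi_a}.$$

Multiply the bound on $m^{ab}$ by $\pi_b$ and sum over $\mathcal P$. We bound the diagonal terms using $|\delta_{aa}|\le D_a/\sqrt{\pi_a}$. We bound the $\delta_{ab}$ terms by Cauchy–Schwarz over $b$, and the $\delta_{ba}$ terms by Cauchy–Schwarz over $a$. The result is

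$$\sum_{\mathcal P}\pi_bm^{ab}\le\sum_a\Big(\frac{\alpha_au_a}{\sqrt{\pi_a}}+\alpha_a\Big)D_a+\sum_{b\in\mathcal B}\sqrt{\pi_b}\,(1+\sqrt{\chi_b})\,D_b.\tag{14}$$

In case (a), every pair satisfies $\pi_b/\pi_a\le L^{\gamma-1}\alpha_b/\alpha_a$. Hence $\chi_b\le L^{\gamma-1}$ and

$$u_a\le\sqrt{u_a}\le L^{(\gamma-1)/2}\sqrt{\pi_a/\alpha_a}.$$

Substituting these bounds and $\alpha_a\le\sqrt{\alpha_a}$ into (14) proves (a).

In case (b), we have $\pi_b/\pi_a\le\alpha_a^{-\gamma}\le1/\alpha_a$, so $\chi_b\le1$. Together with $u_a\le1$ and $\pi_a\le1$, this proves (b). ∎

## Appendix B: Lower bounds

Label the arms $0,1,\dots,k$, where $k=K-1$.

### B.1 Proof of the lower bound in Theorem 1

**The instances.** Fix $0<\Delta\le1/12$, and let all rewards be Bernoulli. In model $0$, arm $0$ has mean $1/2$ and every other arm has mean $1/2-\Delta$. Model $j\ge1$ differs only in that arm $j$ has mean $1/2+\Delta$. Thus arm $j$ is optimal in model $j$.

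Give each model $j\ge1$ prior odds $\rho\le1/k$ against model $0$. Then model $0$ has probability at least $1/2$, and each other model has probability at least $\rho/2$. By Bayes' rule,

$$\frac{\alpha_{t,j}}{\alpha_{t,0}}=\rho\,e^{S_{t,j}},\qquad S_{t,j}=\xi\sum_{\tau<t:\,A_\tau=j}(2Y_\tau-1),\qquad\xi=\log\frac{1+2\Delta}{1-2\Delta}\le5\Delta.$$

Let $(W_i)$ be a random walk with i.i.d. steps $\pm\xi$ whose mean is $2\Delta\xi$ or $-2\Delta\xi$. By Kolmogorov's maximal inequality, $\max_{i\le n}|W_i|\le10\Delta^2n+10\Delta\sqrt n$ with probability at least $3/4$. In particular,

$$z\ge1\ \text{ and }\ 144\Delta^2n\le z\quad\Longrightarrow\quad\mathbb P\Big(\max_{i\le n}|W_i|\le z\Big)\ge\frac34.\tag{15}$$

Below we generate the rewards in advance, independently of the policy's randomness, and condition on them.

**The case $\gamma\ge1$.** For a parameter $y\ge K$, choose

$$\rho=\frac1{4ey},\qquad M=\lceil T/y^\gamma\rceil,\qquad\Delta=\frac1{12\sqrt M}.$$

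Suppose that model $j\ge1$ is true, and let $T_j$ be the number of pulls of arm $j$. By (15), with probability at least $3/4$ the walk formed by this arm's rewards stays in $[-1,1]$ for $M$ steps. On that event, until the $M$-th pull,

$$\pi_{t,j}\le(\alpha_{t,j}/\alpha_{t,0})^\gamma\le(e\rho)^\gamma\le y^{-\gamma}/4.$$

The conditional mean of $\min\{T_j,M\}$ is then at most $M/4$. By Markov's inequality, $\mathbb P(T_j<M)\ge(3/4)^2\ge1/2$.

We have $M-1\le T/2$, and every round that does not use arm $j$ costs at least $\Delta$. Summing over $j$ gives

$$\mathsf{BR}_T\ge\frac{k\rho}{2}\cdot\frac12\cdot\frac{\Delta T}{2}\gtrsim\frac{KT}{y}\min\Big\{1,\sqrt{y^\gamma/T}\Big\}.$$

The choice $y=K$ gives $\min\{T,\sqrt{K^\gamma T}\}$. The choice $y=\max\{K,T^{1/\gamma}\}$ gives $\min\{T,KT^{1-1/\gamma}\}$.

**The case $\gamma\le1$.** With $\Lambda=1+\frac{1-\gamma}\gamma\log K$, choose

$$\rho=1/k,\qquad\Delta=\tfrac1{12}\min\{1,\sqrt{k\Lambda/T}\}.$$

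Suppose that model $0$ is true. Arms $1,\dots,k$ then have the same distribution, so their rewards can be read from a single i.i.d. sequence. The sum $\sum_jS_{t,j}$ is the associated walk, evaluated at the total number of pulls of these arms.

By (15), with probability at least $3/4$ this walk stays at or above $-k\Lambda$ for $T$ steps. On that event, the AM–GM inequality gives

$$\sum_{j\ge1}\frac{\pi_{t,j}}{\pi_{t,0}}=k^{-\gamma}\sum_{j\ge1}e^{\gamma S_{t,j}}\ge k^{1-\gamma}e^{-\gamma\Lambda}=(k/K)^{1-\gamma}e^{-\gamma}\ge1/e.$$

Every round then selects a suboptimal arm with probability at least $1/4$. Hence

$$\mathsf{BR}_T\ge\tfrac12\cdot\tfrac34\cdot\tfrac14\,\Delta T\gtrsim\min\{T,\sqrt{KT\Lambda}\}.\qquad∎$$

### B.2 Proof of necessity in Theorem 2(b)

Use only models $0$ and $1$ from Appendix B.1, with $\Delta=1/12$. Only pulls of arm $1$ change the posterior. Because $\phi$ is monotone, bounded and positive on $(0,1]$, either condition in (6) can fail only along a sequence $x\to0$.

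**Suppose that $\phi(x)/x^2\to0$ along such a sequence.** Give model $1$ prior probability $x$, and let $T=\lfloor\phi(1/2)/(2\phi(x))\rfloor$. Until its first pull, arm $1$ is chosen with probability at most $\phi(x)/\phi(1/2)$. It is therefore never pulled with probability at least $1/2$. It follows that

$$\mathsf{BR}_T/\sqrt T\ge x\Delta\sqrt T/2\to\infty.$$

**Suppose that $\phi(x)\log(e/x)\to\infty$ along such a sequence.** Give the two models equal probability, and set

$$z=\log\frac1{2x},\qquad M=\lfloor z\rfloor,\qquad T=\lceil2MK/\phi(x)\rceil.$$

Under model $0$, (15) shows that with probability at least $3/4$ the odds of model $1$ remain at least $2x$ through $M$ pulls of arm $1$. During this period, $\alpha_{t,1}\ge x$ and $\pi_{t,1}\ge\phi(x)/K$.

On that event, the $M$ pulls take at most $T/2$ rounds in expectation. They are thus completed within $T$ rounds with conditional probability at least $1/2$. We conclude that $\mathsf{BR}_T\gtrsim M$, and so

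$$\mathsf{BR}_T/\sqrt T\gtrsim\sqrt{M\phi(x)/K}\to\infty.\qquad∎$$

### B.3 Proof of Theorem 3(b)

**The instance.** Set

$$J=(kT/d)^{1/(1+\gamma)},\qquad n=\lceil J/k\rceil,\qquad\rho=\frac1{nk}.$$

Then $J\le nk\le2\max\{J,k\}$. There are $dn$ equally likely contexts, divided into $d$ blocks of size $n$. A *pair* consists of a context and an arm $j\ge1$.

Rewards are deterministic. Arm $0$ pays $1/2$, and the other arms pay $0$, with one exception. Independently in each block, with probability $1/2$, a uniformly chosen pair is *good* and pays $1$. The number of models is $N=(nk+1)^d\le(2KT)^d$.

The posterior factors over blocks. Until a good pair is found in a block, each untried pair there has odds $\rho$ against the hypothesis that the block has no good pair. Arm $0$ is optimal under that hypothesis, and also when the good pair belongs to another context. Therefore every untried arm $j\ge1$ at the current context satisfies

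$$\rho/2\le\alpha_{t,j}/\alpha_{t,0}\le\rho,\tag{16}$$

while every tried arm $j\ge1$ has $\alpha_{t,j}=0$.

**The case $\gamma\ge1$.** Condition on the location of a good pair in a given block. By (16), the chance of finding it in any one round is at most

$$\frac{\rho^\gamma}{dn}=\frac{k\rho^{1+\gamma}}{d}\le\frac1T.$$

It is thus still untried before round $t$ with probability at least $1-(t-1)/T$. In that case, its context appears with probability $1/(dn)$. The policy then misses it with probability at least $1/2$, at a cost of at least $1/2$. Summing over rounds and blocks gives

$$\mathsf{BR}_T\ge\frac d2\cdot\frac T2\cdot\frac1{4dn}\gtrsim\min\{T,kT/J\}=\min\Big\{T,\,(kT)^{\frac\gamma{1+\gamma}}d^{\frac1{1+\gamma}}\Big\}.$$

**The case $\gamma\le1$.** Condition on a given block having no good pair. By (16), each untried pair in it is tried in any one round with probability at least

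$$\frac1{dn}\cdot\frac{(\rho/2)^\gamma}{1+k\rho^\gamma}\ \ge\ \frac{\min\{\rho^\gamma,1/k\}}{4dn}=:p.$$

It is therefore tried within $T$ rounds with probability at least $\frac12\min\{1,pT\}$, at a cost of $1/2$. Summing over pairs and blocks gives

$$\mathsf{BR}_T\gtrsim\min\{dnk,\ kT\rho^\gamma,\ T\}.$$

Here $dnk\ge dJ$. Since $kT=dJ^{1+\gamma}$ and $nk\le2\max\{J,k\}$, we also have $kT\rho^\gamma\ge\frac12\min\{dJ,T\}$. Thus

$$\mathsf{BR}_T\gtrsim\min\{T,dJ\}=\min\Big\{T,\,(kT)^{\frac1{1+\gamma}}d^{\frac\gamma{1+\gamma}}\Big\}.$$

As $k\ge K/2$, the two cases prove the claim. ∎
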